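# Beyond XOR: Every Non-Constant Task on Many Bits Has Local Minima Until the Hidden Layer Has $2^n-1$ Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The XOR network with two hidden nodes has no regional local minima: from any weights, the error can be brought to its infimum without ever rising. This paper shows that the opposite holds for tasks on many bits. Let any non-constant targets be assigned to the $2^n$ binary patterns of length $n$, and let the network have $m\ge n^{200}$ sigmoidal hidden nodes. We prove that a suboptimal regional local minimum exists if and only if $m\le 2^n-2$. The classical bound of one hidden node fewer than the number of patterns is therefore exact for each such task individually, however easy the task is to represent. For parity, local minima occur with $n$ hidden nodes for every $n\ge3$. For large $n$ they occur at every width from $n$ to $2^n-2$, and with a linear output their error is asymptotically that of a network which ignores its input.

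**Keywords:** Feedforward nets, Error surface, Regional local minimum, Spurious valley, Parity, Threshold function

## List of Mathematical Symbols

| | |
|---|---|
| $X$, $N$ | The cube $\{0,1\}^n$ and its size $2^n$ |
| $m$ | The number of hidden nodes, or width |
| $t$, $O$, $R$ | Target, network output and residual |
| $z$, $\tau$ | Net input to the output node, and the net input which attains the target |
| $g$, $G$ | The error as a function of the weights, and of $z$ |
| $\chi$ | The parity sign $(-1)^{x_1+\dots+x_n}$ |
| $T_p$ | The threshold sets of section 6.2 |
| $\Omega$, $\Lambda$ | A set of $m+1$ patterns and its complement |
| $\rho$ | The prescribed direction of the residual on $\Omega$ |

## 1 Introduction

When training stalls, the network may be on a plateau which can be left without raising the error, or in a basin which cannot. Hamey (1998) introduced regional local minima to separate the two situations, and concluded that the XOR network has only the first. XOR has four patterns and two hidden nodes, whereas the general theory for $N$ patterns asks for $N-1$ hidden nodes. This suggested that the general bound is far from the truth. Hamey asked whether asymptotic stationary points can be escaped in a wider range of problems, and raised the possibility that a large class of tasks has no local minima.

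We study these questions for the family to which XOR belongs, the tasks whose inputs are all binary patterns of length $n$. There are three contributions.

Firstly, we give a combinatorial condition under which saturated hidden nodes are enclosed by a barrier of positive height. A variant of the argument shows that the standard parity network, with $n$ hidden nodes, has a local minimum for every $n\geq3$ (theorem 1).

Secondly, and principally, we determine the exact width at which local minima disappear, for every task on sufficiently many bits (theorem 2). Unless the targets are constant, local minima exist at every width from $n^{200}$ to $2^n-2$, and at no greater width. This includes tasks such as copying one input bit, for which a single hidden node is enough.

Thirdly, we show that the minima can be very poor. A parity network with a linear output and $2^n-2$ hidden nodes can be trapped at almost the error of the best constant output, although one more node removes all local minima (corollary 1).

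Section 2 fixes notation and section 3 reviews earlier results. Section 4 gives the entrapment condition and section 5 treats parity. Section 6 develops the construction for arbitrary tasks and proves the main theorem. Its implications and limits are discussed in section 7.

## 2 Notation

Let $n\ge2$, $X=\{0,1\}^n$ and $N=2^n$. A *task* assigns a target $t(x)$ to each $x\in X$. The network computes $O(x)=f_O(z(x))$, where

$$z(x)=\phi+\sum_{j=1}^m v_jy_j(x),\qquad y_j(x)=f(s_j(x)),\qquad s_j(x)=\theta_j+\sum_i u_{ij}x_i,$$

and $f(s)=1/(1+e^{-s})$. The costs are

$$E=\tfrac12\sum_x (O(x)-t(x))^2,\qquad L=-\sum_x\big[t(x)\ln O(x)+(1-t(x))\ln(1-O(x))\big].$$

Our theorems cover the three settings of Hamey (1998):

1. the linear output $f_O(z)=z+\frac12$ with cost $E$;
2. the sigmoidal output $f_O=f$ with cost $L$;
3. the sigmoidal output with cost $E$.

Targets are required to lie in the range of $f_O$, so that $\tau=f_O^{-1}(t)$ is finite. A Boolean function is coded by targets $\delta$ and $1-\delta$ with $\delta<\frac12$.

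We write $g(\mathbf w)$ for the error at the weight vector $\mathbf w$, and $G(z)=\sum_x\ell_x(z(x))$ for the same error as a function of $z\in\mathbb R^X$. Each $\ell_x$ decreases strictly up to $\tau(x)$ and increases strictly after it. The *residual* is $R=-\nabla G$. It equals $t-O$ in settings 1 and 2, and $(t-O)O(1-O)$ in setting 3.

If $z$ is constant on a set $\Lambda$, then up to an additive constant the cost on $\Lambda$ is $|\Lambda|$ times the cost of one pattern whose target is the mean of $t$ over $\Lambda$. This holds in all three settings.

For a function $\lambda$ and a set $S$ we put $\lambda(S)=\sum_{x\in S}\lambda(x)$. The indicator of $S$ is $1_S$. A pattern is *even* or *odd* according as $\chi(x)=(-1)^{x_1+\dots+x_n}$ is $1$ or $-1$. A *subcube* is obtained by fixing some coordinates.

## 3 Previous Work

Lisboa and Perantonis (1991) classified the stationary points of the XOR network. Sprinkhuizen-Kuyper and Boers (1999) studied its local minima at infinite weights, in the neighborhood sense. Hamey (1998) analysed the same network through non-ascending trajectories. We adopt his definition, but our proofs do not depend on his theorem.

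Results asserting the absence of local minima with about one hidden node per pattern go back to Poston, Lee, Choie, and Kwon (1991) and Yu and Chen (1995). For minima in the neighborhood sense the assertion is false (Ding, Li, & Sun, 2019), although such minima may be escapable (Petzka & Sminchisescu, 2021). For regional minima, now usually studied under the name *spurious valleys*, it is true: Venturi, Bandeira, and Bruna (2018, corollary 8) prove that width $N$ suffices. With an output bias their argument gives $N-1$.

The closest negative results select the task to suit the network. Venturi et al. construct, for each width, a data distribution with spurious valleys. Li, Ding, and Sun (2018) show, for scalar inputs and any width below $N$, that some targets and some activation function produce a suboptimal basin. Swirszcz, Czarnecki, and Pascanu (2016) give particular data sets for small sigmoidal networks. For rectified linear nodes, Zimmermann, Balakin, Grillo, and Loho (2026) construct a teacher network whose local minima persist at arbitrary student width.

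In the present work the activation is the ordinary sigmoid, the inputs are fixed, and the targets are arbitrary. The lower bound then meets the upper bound exactly.

We borrow one idea from threshold logic. A threshold function is determined by its *essential* points (Anthony, Brightwell, & Shawe-Taylor, 1995), and a point can be certified inessential by a summability relation (Elgot, 1961; see Anthony, 2026). Our shielded points are those with the shortest certificate of this kind.

## 4 Local Minima at Infinite Weights

**Definition** (after Hamey, 1998). The *minimum region* $M_g(\mathbf w_0)$ consists of the weights reachable from $\mathbf w_0$ by a continuous, piecewise differentiable trajectory along which $g$ does not increase. The network has a *suboptimal regional local minimum* if, for some $\mathbf w_0$, the infimum of $g$ over $M_g(\mathbf w_0)$ exceeds its infimum over all weights. From now on, "local minimum" has this meaning.

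We first record the known upper bound, with the argument of Venturi et al. (2018).

**Lemma 1.** If $m\ge N-1$, no task has a local minimum.

*Proof.* Suppose that $1,y_1,\dots,y_m$ do not span $\mathbb R^X$. Then some $y_j$ is a linear combination of the others and $1$. Move $v_j$ linearly to zero, compensating with the other output weights so that $z$ is unchanged. The input weights of node $j$ are now free.

The indicator of any single pattern is a limit of hidden node outputs, so these outputs span $\mathbb R^X$. Node $j$ can therefore be moved to a position which increases the rank. Repeat until the rank is $N$. Then move the output weights so that $z$ travels in a straight line to $\tau$. □

**Definitions.** A subset $S$ of a subcube $Q$ is a *threshold set* if some affine function is positive on $S$ and negative on $Q\setminus S$. These two sets are the *sides* of $S$. A point $x\in Q$ is *shielded* if

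$$x+x'=a+b \tag{1}$$

for some points $a,b$ on the side of $x$ and some point $x'$ on the other side. The addition is in $\mathbb R^n$.

**Lemma 2** *(Entrapment Lemma).* Let $S_1,\dots,S_m$ be threshold sets in $X$ such that $1,1_{S_1},\dots,1_{S_m}$ are linearly independent. Let
$$z^*=\phi^*+\sum_j v_j^*1_{S_j}$$
be a strict local minimizer of $G$ on their span, with residual $R^*$. Suppose that, for each $j$, the function $v_j^*R^*$ is positive at the unshielded points inside $S_j$ and negative at the unshielded points outside $S_j$.

Then there are an open set $U$ of weights and a number $\gamma>0$ such that $\inf_U g=G(z^*)$ and $g\ge G(z^*)+\gamma$ on the boundary of $U$. In particular, if $\inf g<G(z^*)$, the network has a local minimum with error at least $G(z^*)$.

*Proof.* Let $\sigma_j$ be $1$ on $S_j$ and $-1$ elsewhere. Define the margins $\mu_j(x)=\sigma_j(x)s_j(x)$, and put
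$$\mu_j=\min_x\mu_j(x),\qquad e_j=f(-\mu_j)=\max_x|y_j(x)-1_{S_j}(x)|.$$
For small $\eta<\frac12$, let $U$ be the set where $|\phi-\phi^*|$, all $|v_j-v_j^*|$ and all $e_j$ are less than $\eta$.

On the closure of $U$ all margins are positive. Since $s_j$ is affine, relation (1) gives
$$\mu_j(x)=\mu_j(a)+\mu_j(b)+\mu_j(x')\ge3\mu_j .$$
Thus the least margin is attained at an unshielded point, and $f(-\mu_j(x))\le 8e_j^3$ at each shielded point.

Put $\hat z=\phi+\sum_jv_j1_{S_j}$. By the mean value theorem,
$$G(z)-G(\hat z)=\sum_j\sum_x v_j\sigma_j(x)R(x)\,f(-\mu_j(x)),$$
where $R$ is evaluated at a point within $O(\eta)$ of $z^*$. For small $\eta$, the coefficient $v_j\sigma_j(x)R(x)$ exceeds a fixed $2\kappa>0$ at every unshielded point. The shielded points of $S_j$ contribute $O(e_j^3)$. Hence, after reducing $\eta$,

$$g(\mathbf w)\ge G(\hat z)+\kappa\sum_je_j\quad\text{on the closure of }U. \tag{2}$$

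By linear independence and strict minimality, we may also assume that $G(\hat z)>G(z^*)$ there unless $(\phi,v)=(\phi^*,v^*)$. At a boundary point of $U$, either some $e_j=\eta$, or $(\phi,v)$ lies on the compact boundary of a box centred at $(\phi^*,v^*)$. In both cases (2) gives a uniform gap $\gamma$.

Scaling up affine functions which define the $S_j$ shows that $\inf_U g=G(z^*)$. Finally, a non-ascending trajectory which starts in $U$ with error below $G(z^*)+\gamma$ cannot leave $U$. □

## 5 The Parity Error Surface

The parity task has target $\delta$ on even patterns and $1-\delta$ on odd patterns. Its simplest local minima are those in which each hidden node recognizes one odd pattern.

**Theorem 1.** If $n\le m<2^{n-1}$, the parity task has a local minimum. In particular, it has one with $n$ hidden nodes for every $n\ge3$.

*Proof.* The function $\tau$ is a linear combination of $1$ and the indicators of the $n$ threshold sets $\{\sum_i x_i\ge k\}$. Hence $\inf g=G(\tau)$.

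Choose distinct odd patterns $x^1,\dots,x^m$, and let $\Lambda$ be the set of remaining patterns. Since $m<2^{n-1}$, the mean target $\bar t$ over $\Lambda$ lies strictly between $\delta$ and $1-\delta$. Among functions constant on $\Lambda$, the unique minimizer $z^*$ of $G$ equals $\phi^*=f_O^{-1}(\bar t)$ on $\Lambda$ and $\tau$ elsewhere. It has $G(z^*)>G(\tau)$, and its residual is negative at every even pattern.

The residual vanishes at the $x^j$, so we adapt the proof of lemma 2. Put
$$h^*=\tau(x^j)-\phi^*>0,\qquad h_j=v_jy_j(x^j),\qquad e_j=\max_{x\ne x^j}|v_jy_j(x)| .$$
Let $U$ be the set where $|\phi-\phi^*|$, all $|h_j-h^*|$ and all $e_j$ are less than $\eta$. For small $\eta$, on the closure of $U$ we have $v_j>0$, and $s_j$ is largest at $x^j$.

If $x$ is at Hamming distance at least two from $x^j$, then $x+x^j=a+b$ for some patterns $a,b\ne x^j$. The values $s_j(a),s_j(b)$ lie between $s_j(x)$ and $s_j(x^j)$ and have the same sum as these two. Since $\ln f$ is concave, $y_j(x)y_j(x^j)\le y_j(a)y_j(b)$. Therefore $v_jy_j(x)\le e_j^2/h_j$.

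It follows that $e_j$ is attained at a neighbor of $x^j$. All these neighbors are even, so their residuals are negative. With $\hat z=\phi+\sum_jh_j1_{\{x^j\}}$, the mean value theorem gives, for small $\eta$,
$$G(z)-G(\hat z)=-\sum_j\sum_{x\ne x^j}R(x)\,v_jy_j(x)\ge\kappa\sum_je_j .$$
This is (2). The proof ends as in lemma 2, with $h_j$ in place of $v_j$. □

**Remark.** For $n=2$ the range of $m$ is empty, in agreement with the result for XOR.

## 6 Reasoning with Threshold Sets

The preceding construction relies on the targets of neighboring patterns being different, and it cannot use half of $N$ or more hidden nodes. For an arbitrary task we prescribe the residual first, giving it the signs of $\pm\chi$ on a set of $m+1$ patterns. This fixes $z^*$. We then express $z^*$ through exactly $m$ threshold sets which meet the conditions of lemma 2. Every output weight must be non-zero and of the correct sign.

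### 6.1 Locked Sets

Suppose that a threshold set $S\subset Q$ depends on every coordinate of $Q$. Each coefficient of a defining affine function then has a determined, non-zero sign. All such functions are therefore largest at the same point, which we call the *apex* of $S$.

A point $x\notin S$ is shielded if one step towards the apex leads to a point $a\notin S$. To see this, take an edge from $b\notin S$ to $x'\in S$ along the same coordinate. Then $x'-b=a-x$, which is (1). Likewise, $x\in S$ is shielded if one step away from the apex stays in $S$. We call these two facts the *step rule*.

**Definition.** A threshold set $S\subset Q$ is *locked in $Q$ with sign* $\varepsilon=\pm1$ if

- it depends on every coordinate of $Q$;
- $\varepsilon\chi=1$ at its apex and at all unshielded points of $S$;
- $\varepsilon\chi=-1$ at all unshielded points of $Q\setminus S$.

**Lemma 3** *(Extension Lemma).* Let $S$ be locked in $Q$ with sign $\varepsilon$.

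(a) In any subcube $Q'\supset Q$, the set $S$ is locked with the same sign and apex. Its unshielded points lie in $Q$ or are adjacent to the apex.

(b) If $Q$ has odd dimension, $Q\setminus S$ is locked in $Q$ with sign $-\varepsilon$. Its apex is the point of $Q$ opposite to the apex of $S$.

*Proof.* (a) From a defining affine function, subtract a large multiple of the number of coordinates in which $x$ departs from $Q$. This exhibits $S$ as a threshold set in $Q'$, dependent on every coordinate and with the same apex. Relations (1) within $Q$ remain valid. A point outside $Q$ which is not adjacent to the apex can step towards the apex while staying outside $Q$, so it is shielded. The points adjacent to the apex have $\varepsilon\chi=-1$.

(b) Complementation exchanges the sides and preserves shielding. The new apex is opposite to the old one, and in odd dimension it has the other parity. □

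### 6.2 Locked Sets with Prescribed Parity Sum

At a minimizer $z^*$, the residual sums to zero over each $S_j$. We therefore need locked sets over which $\chi$ sums to zero, and others whose sums correct small imbalances of either sign.

Divide $11+p$ coordinates into groups of sizes $7$, $4$ and $p$. A point has *type* $(i,j,l)$ if it has $i$, $j$ and $l$ ones in these groups. Define

$$T_p=\{x:\ 3i+5j+15l\le20\}. \tag{3}$$

**Lemma 4.** For $5\le p\le9$, the set $T_p$ is locked in $\{0,1\}^{11+p}$ with sign $+1$, and $\chi(T_p)=10(p-7)$. The points of $T_p$ at which a given coordinate of the third group equals 1 contribute $10$ to this sum.

*Proof.* A point of type $(6,0,0)$ lies in $T_p$, and leaves it when any further coordinate is switched on. So $T_p$ depends on every coordinate. Its apex is the origin, which is even.

By the step rule, only maximal points of $T_p$ and minimal points of its complement can be unshielded. Their types are as follows.

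- Maximal inside: $(6,0,0)$, $(5,1,0)$, $(3,2,0)$, $(1,3,0)$, $(0,4,0)$, $(1,0,1)$, $(0,1,1)$.
- Minimal outside: $(7,0,0)$, $(6,1,0)$, $(4,2,0)$, $(2,3,0)$, $(1,4,0)$, $(2,0,1)$, $(1,1,1)$, $(0,2,1)$, $(0,0,2)$.

The first list is even except for $(3,2,0)$. The second is odd except for $(4,2,0)$ and $(0,0,2)$. The table shows that these three types are shielded. In each row, switch coordinates of $x$ as indicated to obtain $a$. Choose $b$ of the stated type so that the same coordinates can be switched in the same way, and call the result $x'$. Then $x+x'=a+b$. The values of $3i+5j+15l$ are in brackets.

| $x$ | change | $a$ | $b$ | $x'$ |
|---|---|---|---|---|
| $(3,2,0)$ [19] | $(+2,-1,0)$ | $(5,1,0)$ [20] | $(0,4,0)$ [20] | $(2,3,0)$ [21] |
| $(4,2,0)$ [22] | $(-2,+1,0)$ | $(2,3,0)$ [21] | $(2,3,0)$ [21] | $(0,4,0)$ [20] |
| $(0,0,2)$ [30] | $(+2,0,-1)$ | $(2,0,1)$ [21] | $(2,0,1)$ [21] | $(4,0,0)$ [12] |

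For the sum, use $\sum_{i\le I}(-1)^i\binom7i=(-1)^I\binom6I$. When $l=0$, the largest admissible $i$ for $j=0,\dots,4$ is $6,5,3,1,0$. These points contribute
$$1+24-120+24+1=-70 .$$
Each coordinate of the third group contributes a further $-1+7+4=10$. □

A *copy* of $T_p$ is its image $T'$ under an isomorphism of $\{0,1\}^{11+p}$ onto a subcube of $X$. If $\varepsilon$ is the value of $\chi$ at the apex of $T'$, then $T'$ is locked with sign $\varepsilon$ and

$$\chi(T')=10\,\varepsilon\,(p-7). \tag{4}$$

We call $\varepsilon1_{T'}$ a *signed copy*.

### 6.3 Spanning Lemma

For $P\subset X$, let $W(P)$ be the space of functions which are supported on $P$ and orthogonal to $\chi$.

**Lemma 5** *(Spanning Lemma).* Let $P$ be a subcube of dimension $d\ge35$, let $\varepsilon=\pm1$, and let $H$ be the set of signed copies of $T_7$ in $P$ with sign $\varepsilon$. Then $H$ spans $W(P)$. Moreover, there is a set $H'$ of signed copies of $T_7$ in $P$ such that

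(a) every element of $W(P)$ is a non-negative combination of $H\cup H'$;

(b) some linear functional $\lambda$ on $W(P)$ vanishes on $H'$, satisfies $|\lambda|\le1$ on $H$, and has $\lambda(h')=1$ and $\lambda(h'')\le0$ for some $h',h''\in H$.

*Proof.* By symmetry take $P=\{0,1\}^d$ and $\varepsilon=1$. Translations are taken modulo 2. For a set $J$ of coordinates, let $\chi_J(x)=(-1)^{\sum_{i\in J}x_i}$.

The orthogonal complement of $H$ in $\mathbb R^P$ is invariant under translation by even vectors. Two characters agree on the even vectors exactly when their index sets are equal or complementary. The orthogonal complement is therefore spanned by functions of the form $\alpha\chi_J+\beta\chi_{J^c}$. Consider one of these, with $|J|\ge18$.

Place $T_7$ on 18 coordinates in $J$, with apex at the origin. The sums of $\chi_J$ and $\chi_{J^c}$ over this copy are $0$ and $|T_7|$, so $\beta=0$. If $J^c$ is not empty, move one coordinate of the third group into $J^c$. By lemma 4 the sum of $\chi_J$ becomes $-20$, so $\alpha=0$. Only multiples of $\chi$ remain, and hence $H$ spans $W(P)$.

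A copy of $T_7$ has equally many even and odd points. Consequently the indicators of its even translates sum to $\frac12|T_7|1_P$, and so do those of its odd translates. Let $H'$ consist of the odd translates of one copy of sign $+1$, taken with their sign $-1$. For every $h\in H$,

$$\sum(\text{even translates of }h)+\sum_{k\in H'}k=0. \tag{5}$$

Thus $-h$ is a non-negative combination of $H\cup H'$, which proves (a).

Since $|H'|\le2^{d-1}<\dim W(P)$, some non-zero functional $\lambda$ vanishes on $H'$. Scale it so that its largest absolute value on $H$ is $\lambda(h')=1$. By (5), some even translate $h''$ of $h'$ has $\lambda(h'')\le0$. □

### 6.4 Representation Lemma

In this subsection $n^{200}\le m\le N-2$. These inequalities force $n>2000$.

Choose $r$ so that $K=2^r$ satisfies $n^2\le K<2n^2$. Write a pattern as $(A,c)$, where $A$ is the set of positions of ones among the first $n-r$ coordinates and $c\in C=\{0,1\}^r$. The *fibre* $F_A=\{A\}\times C$ has *level* $|A|$. The fibres *directly above* it are those whose index is $A$ with one element added. We write $[A_0,A]$ for the family of sets between $A_0$ and $A$.

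Fix a Hamiltonian path of $C$, which orders the points of each fibre, and list the fibres by non-decreasing level. Write $m+1=qK+k$ with $1\le k\le K$. Let $\Omega$ consist of the first $q$ fibres, called *complete*, and the last $k$ points of the next fibre $F^\dagger$. Let $x^\dagger$ be the first of these $k$ points, and let $\Lambda=X\setminus\Omega$.

The fibres of level at most 197 contain at most $Kn^{197}\le m$ points. The level $\nu$ of $F^\dagger$ is therefore at least 198. All fibres of level below $\nu$ are complete.

The point $x^\dagger$ has a neighbor in $\Lambda$. If $k<K$, take its predecessor in $F^\dagger$. If $k=K$, then $F^\dagger$ is not the last fibre, because $m+1<N$, and we take a neighbor directly above.

A fibre is *large* if more than $K/2$ of its points lie in $\Omega$. A complete fibre is *uncovered* if no large fibre lies directly above it. Uncovered fibres have level at least $\nu-1$, and they have the following property.

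> $(*)$ If $F_A$ is uncovered, $A'\supsetneq A$ and $(A',c)\in\Omega$, then $c$ is not one of the first three points of $C$.

Indeed, $F_{A'}$ lies directly above $F_A$ and is not large, so it is $F^\dagger$ with $k\le K/2$.

The *marked* points are $x^\dagger$ and the first point of each uncovered fibre. A function $\rho$ on $\Omega$ is *admissible* if $\rho=\chi$ at the unmarked points and $\rho\in\{\chi,11\chi,21\chi\}$ at each marked point.

**Lemma 6** *(Representation Lemma).* Let $\rho$ be admissible. Let $z$ be supported on $\Omega$ and orthogonal to $\rho$. Suppose that $z(x^\dagger)\ne0$ and that $z$ is non-constant on the first three points of each uncovered fibre. Then
$$z=\sum_{j=1}^m v_j1_{S_j},$$
where the $1_{S_j}$ are linearly independent and, for every $j$,

- $v_j\neq0$, $S_j\subset\Omega$ and $\rho(S_j)=0$;
- $S_j$ is locked in $X$ with the sign of $v_j$, and all its unshielded points lie in $\Omega$.

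*Proof.* Let the *base* $B$ be the union of the fibres of level at most 22, and put
$$D=\dim W(B)=|B|-1\le2n^{24}.$$
We first match $z$ outside $B$ by subcubes, one for each point. We then lock each subcube by removing a copy of some $T_p$ inside $B$. Finally we use the freedom in these removals to represent what is left by exactly $D$ copies of $T_7$.

**Step 1: matching $z$ outside the base.** Take the fibres of level at least 23 which meet $\Omega$, in reverse list order, beginning with $F^\dagger$. At the turn of $F_A$ we subtract from the current remainder, initially $z$, terms $v_i1_{Q_i}$ with $v_i\ne0$. There is one term for each point of $F_A\cap\Omega$. The *boxes* $Q_i$ have the form
$$Q_i=[A_i,A]\times C_i\subset\Omega,\qquad |A_i|\le2,\qquad \dim Q_i\text{ odd},$$
where $C_i$ is a subcube of $C$. We shall ensure that the remainder is non-constant on each complete fibre when its turn arrives.

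We first choose the $C_i$ and $v_i$. For $F^\dagger$, let $c_1,\dots,c_k$ be its points in $\Omega$, in order. The remainder at $c_1$ is $z(x^\dagger)\ne0$.

For a complete fibre, choose adjacent points $c_1,c_2$ with different remainders, labelled so that the remainder at $c_1$ is non-zero. The symmetries of $C$ act transitively on ordered edges, so $c_1,c_2$ extend to a Hamiltonian path $c_1,\dots,c_K$. Take $C_1=C$ and let $v_1$ be the remainder at $c_1$. After this subtraction the remainder at $c_2$ is non-zero.

At every other step, in either case, let $v_i$ be the current remainder at $c_i$. Take $C_i=\{c_i,c_{i+1}\}$ if there is a next point and its current remainder is zero. Otherwise take $C_i=\{c_i\}$. All $v_i$ are then non-zero, and the remainder finally vanishes on $F_A$. These choices do not depend on the $A_i$ of the current fibre.

Let $A_1\subset A$ have size 0 or 1, as required to make $\dim Q_1$ odd. For $i\ge2$, let $A_i\subset A$ have size 1 or 2, again as parity requires. If $F_A$ is not large, choose these sets arbitrarily.

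If $F_A$ is large, we choose them so that the remainder becomes non-constant on every fibre $F_{A\setminus\{l\}}$, $l\in A$. The box $Q_i$ meets that fibre in $C_i$ if $l\notin A_i$, and misses it otherwise. The functions $v_i1_{C_i}$ with $i\ge2$ are linearly independent and vanish at $c_1$. Hence at most one value of the set $\{i\ge2:l\notin A_i\}$ leaves a constant remainder.

Choose the $A_i$, $i\ge2$, independently and uniformly at random with their prescribed sizes. Each event $l\in A_i$ has probability between $1/n$ and $1-1/n$, and there are at least $K/2$ indices $i\ge2$. The probability of failure for some $l$ is at most $n(1-1/n)^{K/2}<1$. A suitable choice therefore exists.

We can now verify the condition on complete fibres. If the fibre is uncovered, its first three points are untouched before its turn, by $(*)$, so the remainder is non-constant. Otherwise, consider the last fibre processed whose index strictly contains its own. That fibre is directly above it. It is also large, because only $F^\dagger$ can fail to be large and $F^\dagger$ is processed first. The choice just made then gives non-constancy.

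At the end, the remainder is supported on $B$. Each box contains a point $(A,c_i)$ which lies in no later box. The restrictions of the box indicators to $\Omega\setminus B$ thus form a basis of $\mathbb R^{\Omega\setminus B}$.

**Step 2: locking the boxes.** A marked point lies only in boxes belonging to its own fibre. This is clear for $x^\dagger$ and follows from $(*)$ for the others. Each box $Q$ therefore contains at most one marked point. Since $\chi(Q)=0$, we have $\rho(Q)\in\{0,\pm10,\pm20\}$.

Let $Q$ have coefficient $v$. A *hole* for $Q$ is a copy $T'\subset Q\cap B$ of some $T_p$, $5\le p\le9$, whose sign is opposite to that of $v$ and which satisfies $\chi(T')=\rho(Q)$. By lemma 3, $S=Q\setminus T'$ is locked in $X$ with the sign of $v$. Since $\rho=\chi$ on $B$, we have $\rho(S)=0$. If $h$ is the signed copy corresponding to $T'$, then

$$v1_S=v1_Q+|v|\,h. \tag{6}$$

Every box $Q=[A_i,A]\times C_i$ has a hole. Take $Y$ with $A_i\subset Y\subset A$ and $|Y|=22$, and take $c\in C_i$. The subcube $[A_i,Y]\times\{c\}$ has dimension at least 20. Choose $p$ by (4), and place $T_p$ in this subcube with its apex at level 4 or 5, whichever gives the required sign. We call this a *default* hole.

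With a default hole, the apex of $S$ has level at most $|A|-4+2\le\nu-2$. With any hole, the apex has level at most $\nu-2$ if $|A|\le196$. In both cases lemma 3(a) shows that all unshielded points of $S$ lie in $\Omega$.

**Step 3: reserving boxes.** Let $s\in\{129,130\}$ be such that $66+s+r$ is odd. For a fibre of level $66+s\le196$, the first box is $[\emptyset,A]\times C$. Call these boxes *carriers*. They contain no marked points.

For $|Y|=22$, put $P_Y=[\emptyset,Y]\times C$. These subcubes have dimension at least 35. They cover $B$ and have a common point, so the spaces $W(P_Y)$ together span $W(B)$. A carrier which contains $P_Y$ accepts as its hole any copy of $T_7$ in $P_Y$ of the required sign.

Using $s!\le(s/2)^s\le65^s$ and $n>2000$, the number of carriers containing three given subcubes $P_Y$ is at least

$$\binom{n-r-66}{s}\ge\frac{(0.65\,n)^s}{65^s}\ge\Big(\frac n{100}\Big)^{129}\ge24n^{48}\ge6D^2. \tag{7}$$

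Fix one of the $P_Y$ and call it $P$. There is a sign $\varepsilon$ such that, for every $Y$, at least $3D^2$ carriers contain $P\cup P_Y$ and require holes of sign $\varepsilon$. Otherwise the signs $+1$ and $-1$ would fail for some $Y_+$ and $Y_-$, and fewer than $6D^2$ carriers would contain $P\cup P_{Y_+}\cup P_{Y_-}$, contrary to (7). We consider only carriers which contain $P$ and require this sign.

Call the $2D^2$ of them with the largest values of $|v|$ *heavy*. Let $\omega$ be the least of these values and let $\Gamma\ge2D^2\omega$ be their sum.

By lemma 5, $W(B)$ has a basis $h_1,\dots,h_D$ of signed copies of $T_7$, each of sign $\varepsilon$ and each lying in some $P_Y$. Since $3D^2-2D^2\ge D$, we can make these the holes of $D$ distinct carriers which are not heavy. Their coefficients have absolute values $\omega_1,\dots,\omega_D\in(0,\omega]$. Give default holes to all remaining boxes except the heavy carriers.

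**Step 4: completing the basis.** Subtract from the remainder of step 1 the terms $|v|h$ of (6) for all holes chosen so far. The result $\zeta$ is supported on $B$ and orthogonal to $\rho$, so $\zeta\in W(B)$.

We use Carathéodory's theorem: a non-negative combination of vectors is a strictly positive combination of a linearly independent subfamily. By lemma 5(a), every element of $W(B)$ is a non-negative combination of signed copies of $T_7$ in the $P_Y$. Applying the theorem in $W(B)/W(P)$ gives
$$\zeta=\sum_{h\in J_1}\alpha_hh+\zeta_0,\qquad\alpha_h>0,\quad\zeta_0\in W(P),$$
where the family $J_1$ of signed copies is linearly independent modulo $W(P)$.

Take $H,H',\lambda,h',h''$ from lemma 5 for $P$ and $\varepsilon$. The values of $\lambda$ at $\zeta_0-\Gamma h'$ and $\zeta_0-\Gamma h''$ differ by at least $\Gamma$. One of these two vectors, which we call $\zeta_1$, therefore has
$$|\lambda(\zeta_1)|\ge\Gamma/2\ge D^2\omega .$$
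Give every heavy carrier the corresponding hole, $h'$ or $h''$.

Write $\zeta_1=\sum_{h\in J_2}\alpha_hh$, with $\alpha_h>0$ and with $J_2\subset H\cup H'$ linearly independent. The coefficients of the members of $H$ sum to at least $D^2\omega$, by lemma 5(b), and there are at most $D$ of them. Hence some $h^*\in J_2\cap H$ has $\alpha_{h^*}\ge D\omega$.

The family $J_1\cup J_2$ is non-empty and linearly independent. Extend it to a basis of $W(B)$ by vectors $h_i$, $i\in I$, where $|I|\le D-1$. For each $i\in I$, change the hole of the carrier assigned to $h_i$ from $h_i$ to $h^*$. This is allowed, since the carrier contains $P$ and $h^*$ has sign $\varepsilon$. The remainder becomes
$$\sum_{h\in J_1\cup J_2}\alpha_hh+\sum_{i\in I}\omega_i(h_i-h^*).$$
This is a strictly positive combination of all $D$ basis vectors, because the coefficient of $h^*$ is at least $D\omega-(D-1)\omega>0$.

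The required sets are the boxes with their holes removed, together with these $D$ copies of $T_7$. Their number is $|\Omega\setminus B|+|B|-1=m$. They are linearly independent, since the first family is independent on $\Omega\setminus B$ and the second is independent and supported on $B$. The copies have $\rho$-sum zero and are locked with the signs of their coefficients. Their unshielded points have level at most 23, so they lie in $\Omega$. □

### 6.5 Application

It remains to find $z^*$. For admissible $\rho$, let $V_\rho$ be the space of functions $z$ which take a constant value $\phi$ on $\Lambda$ and satisfy
$$\sum_{x\in\Omega}\rho(x)(z(x)-\phi)=0 .$$
It has dimension $m+1$. Let $f_O(\phi_0)$ be the mean target over $\Lambda$, and put
$$\Delta_\rho=\sum_{x\in\Omega}\rho(x)(\tau(x)-\phi_0).$$

**Lemma 7.** If $\Delta_\rho\ne0$, then $G$ attains its minimum on $V_\rho$. At every minimizer, $R=\beta\rho$ on $\Omega$ for some $\beta\neq0$. At least one minimizer is a strict local minimizer.

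*Proof.* As noted in section 2, $\Lambda$ can be treated as one pattern of multiplicity $|\Lambda|$, with optimal net input $\phi_0$. Its coefficient in the constraint is $-\rho(\Omega)$. If this coefficient is zero, set $\phi=\phi_0$ and omit the pattern.

The problem is now to minimize $\sum_i\ell_i(z_i)$ subject to $\sum_id_i=\Delta_\rho$, where $d_i=\rho_i(\tau_i-z_i)$ and all $\rho_i\ne0$. Changing the sign of all $\rho_i$ if necessary, assume $\Delta_\rho>0$.

If some $d_i$ are negative, setting them to zero and shrinking the positive ones lowers the cost. Minimizers therefore exist and lie in the compact simplex where all $d_i\ge0$. The Lagrange condition is $-\ell_i'(z_i)=\beta\rho_i$. Some $d_i$ is positive, so $\beta>0$.

In settings 1 and 2 the cost is strictly convex and the minimizer is unique. In setting 3 the Lagrange condition reads
$$k_i(t_i-O_i)O_i(1-O_i)/\rho_i=\beta,$$
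where $k_i$ is the multiplicity. The left side is a cubic in $O_i$ which is positive on exactly one of $(0,t_i)$ and $(t_i,1)$. There it rises from zero to a single maximum and returns to zero. Let $\beta_0$ be the least of these maxima.

For $0<\beta<\beta_0$, each equation has two solutions, both analytic in $\beta$. As $\beta\to0$, one has $d_i\to0$ and the other has $d_i\to+\infty$. For each choice of solutions, $\sum_id_i$ is thus an analytic function of $\beta$ which is not identically $\Delta_\rho$. It takes that value only countably often. There are finitely many further solutions at $\beta=\beta_0$. The minimizers consequently form a non-empty countable compact set, and such a set has an isolated point. □

**Theorem 2.** Let $t$ be any non-constant task on $\{0,1\}^n$, and let $m\ge n^{200}$. In each of the three settings of section 2, the network with $m$ hidden nodes has a suboptimal regional local minimum if and only if $m\le2^n-2$.

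*Proof.* Lemma 1 covers $m\ge N-1$. Suppose that $m\le N-2$, and take $\Omega$ as in section 6.4.

Since $t$ is not constant, some pattern with the largest target has a neighbor with a smaller target. A symmetry of the cube changes the error surface only by an invertible linear transformation of the weights. We may therefore assume that this pattern is $x^\dagger$ and that its neighbor lies in $\Lambda$. Then $\tau(x^\dagger)>\phi_0$.

*The choice of $\rho$.* At the marked point of each uncovered fibre, choose $\rho\in\{\chi,11\chi\}$ so that no relation

$$t=\alpha_0+\alpha_1\rho,\qquad\alpha_1\ne0, \tag{8}$$

holds on the first three points of the fibre. This is possible. The second and third points have opposite parity, so they determine $\alpha_0$ and $\alpha_1$, and at most one value of $\rho$ at the first point then satisfies (8).

Three choices remain for $\rho(x^\dagger)$. Since $\tau(x^\dagger)\ne\phi_0$, at least two of them give $\Delta_\rho\ne0$. For each of these two, take a strict local minimizer among the minimizers of lemma 7.

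Suppose that both minimizers had the same value at $x^\dagger$ as on $\Lambda$. Each would then lie in both spaces $V_\rho$, and so would minimize $G$ on both. Its residual on $\Omega$ would be a non-zero multiple of two non-proportional functions, which is impossible.

We thus obtain an admissible $\rho$ and a strict local minimizer $z^*$ of $G$ on $V_\rho$, equal to $\phi^*$ on $\Lambda$, such that
$$z^*(x^\dagger)\ne\phi^*,\qquad R^*=\beta\rho\ \text{ on }\Omega,\qquad\beta\ne0 .$$
On any set where $z^*$ is constant, $R^*$ is a positive constant multiple of $t-O$, with $O$ constant. Since (8) has been excluded, $z^*$ is non-constant on the first three points of each uncovered fibre.

*Entrapment.* Apply lemma 6 to $\operatorname{sign}(\beta)(z^*-\phi^*)$. This gives
$$z^*=\phi^*+\sum_jv_j^*1_{S_j},\qquad v_j^*=\operatorname{sign}(\beta)\,v_j .$$
The sets $S_j$ avoid $\Lambda$ and satisfy $\rho(S_j)=0$, so $1,1_{S_1},\dots,1_{S_m}$ is a basis of $V_\rho$. Every unshielded point $x$ of $S_j$ lies in $\Omega$, where
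$$v_j^*R^*(x)=|\beta|\,v_j\,\rho(x)$$
has the sign of $v_j\chi(x)$. Because $S_j$ is locked with the sign of $v_j$, this is positive inside $S_j$ and negative outside. The hypotheses of lemma 2 hold.

*Suboptimality.* Let $z'$ equal $\tau$ on $\Omega$ and $\phi^*$ on $\Lambda$. Since $\beta\ne0$, we have $G(z')<G(z^*)$. We show that $z'$ is a limit of networks with $m$ hidden nodes.

Take a two-dimensional subcube in $\Omega$. At two of its points, $\tau-\phi^*$ is non-negative at both or non-positive at both. In the limit, one weighted hidden node can take these two values and vanish outside the subcube. Each of the other $m-1$ points of $\Omega$ is then corrected by a node whose output tends to the indicator of that point. Hence $\inf g\le G(z')<G(z^*)$, and lemma 2 gives a local minimum. □

**Corollary 1.** For all sufficiently large $n$, the parity task has a local minimum at every width $n\le m\le2^n-2$. In setting 1 it has one with error at least $(1-O(1/n))E_0$, uniformly in $m$, where $E_0$ is the error of the best constant output. The infimum of the error at these widths is zero.

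*Proof.* Take $n$ so large that $n^{200}\le2^{n-1}$. Use theorem 1 for $m<n^{200}$ and theorem 2 otherwise. The infimum was found in the proof of theorem 1.

In setting 1, $\tau$ is a multiple of $\chi$, $G(z)=\frac12\|z-\tau\|^2$ and $E_0=\frac12\|\tau\|^2$. It suffices to show that the cosine of the angle between $z^*$ and $\chi$ is $O(n^{-1/2})$.

In theorem 2, let $d$ be the number of marked points. Each uncovered fibre lies directly below a fibre with at least $K/2$ points in $\Lambda$, and at most $n$ fibres lie directly below any one. Hence $d\le1+2|\Lambda|/n$. Using $\chi(X)=0$, $z^*\in V_\rho$ and $|\phi^*|\le\|z^*\|/\sqrt{|\Lambda|}$, we obtain
$$|\langle\chi,z^*\rangle|=\Big|\sum_{x\in\Omega}(\chi(x)-\rho(x))(z^*(x)-\phi^*)\Big|\le20\Big(\sqrt d+\frac d{\sqrt{|\Lambda|}}\Big)\|z^*\|=O\big(\sqrt{N/n}\big)\,\|z^*\| .$$

In theorem 1, $z^*-\phi^*$ is supported on $m<n^{200}$ points. The same bound then holds with $d=m$ and $|\Lambda|=N-m$. □

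## 7 Discussion

Theorem 2 separates the width needed to represent a task from the width needed to remove its local minima. The first depends strongly on the task. The second, once $n$ is large, is $2^n-1$ for every non-constant task. Counting parameters does not predict it, since a network of width $2^n-2$ has about $n$ weights for each pattern.

Linear separability does not help either. This is consistent with the positive results for separable patterns (Gori & Tesi, 1992; Sontag & Sussmann, 1991), whose costs or targets do not penalize overshooting. In our minima the residual alternates in sign across $\Omega$, whatever the labels are. On those patterns, what the network has failed to learn has the signs of parity.

These minima are not plateaus. The set $U$ of lemma 2 is enclosed by a barrier of positive height, and this has two consequences. Gradient flow started from a distribution with everywhere positive density is trapped with positive probability. Small weight decay also fails to remove the minimum. For small $\alpha>0$, the function $g+\alpha\|\mathbf w\|^2$ attains its minimum over the closure of $U$ at an interior point. That point is a finite local minimum in the neighborhood sense, and it is not global.

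The results have limits. They give no useful lower bound on the height of the barrier or on the probability of entrapment, so they are compatible with local minima being rare in practice. With a sigmoidal output, targets of exactly 0 or 1 are excluded. The exponent 200 has not been optimized, and the existence statement of theorem 2 has content only for $n$ above about 2200. For small $n$, theorem 1 supplies explicit minima, but the widths from $2^{n-1}$ to $2^n-2$ remain undecided for parity when $n\ge3$.

## 8 Conclusion

We have given a condition on threshold sets under which saturated hidden nodes form a regional local minimum, and have shown how to meet it for arbitrary non-constant targets on the Boolean cube. Local minima exist at every width from $n^{200}$ to $2^n-2$, so the classical sufficient width $2^n-1$ is exact for every such task on sufficiently many bits. Among parity problems, the escape property of the standard XOR network is already lost at three bits. It remains to find the least $n$ from which the threshold $2^n-1$ holds for all non-constant tasks, and to describe the widths below $n^{200}$ for general tasks.
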